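# Elementary Convergence Proofs for Random-feature Approximations of Koopman Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Koopman generator turns a nonlinear differential equation into a linear one on a space of functions, and gEDMD estimates this generator from data on a finite dictionary. Čukarska et al. (2026) showed that a dictionary of sampled ReLU neurons can make the predicted trajectories arbitrarily accurate. Their proof combines Sobolev approximation theory for networks, a convergence theory for gEDMD, and the Lumer–Phillips and Trotter–Kato theorems. We give a short proof that needs none of these results. It compares the Galerkin solution with a polygonal approximation of the true orbit through one energy inequality. The argument is uniform in time and also yields their criterion for general dictionaries. We further prove their vector-field theorem in a few lines, and replace the estimates in their instability example by a single trace identity.

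## 1 Introduction

A nonlinear flow acts linearly on functions of its state. This observation of Koopman (1931) underlies many methods for learning dynamics from data. In continuous time, gEDMD (Klus et al., 2020) fits the generator of this action on the span of a dictionary, and forecasts by exponentiating the fitted matrix. Čukarska et al. (2026), cited below as [C], take the dictionary to be a hidden layer built from pairs of points by the SWIM rule (Bolager et al., 2023). Their main guarantee, [C, Theorem 2], says that the resulting forecasts approximate the true flow.

The proof in [C] first establishes Sobolev density of sampled networks. It then obtains convergence of the estimated generators from Llamazares-Elias et al. (2024), proves that these generators are uniformly quasi-dissipative, and concludes with the Lumer–Phillips and Trotter–Kato theorems.

In this paper, **we approximate finitely many snapshots of the true orbit and join them by straight lines**. The resulting curve lies in the span of the dictionary and nearly solves the Galerkin equation, so the Galerkin solution stays close to it. The data enter only after the dictionary is fixed, through the law of large numbers for two matrices.

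The paper contributes the following.

- We give an elementary proof of the trajectory theorem of [C], both as stated there and in the stronger forms that its proof addresses (Theorem 2).
- We give short proofs of the accompanying vector-field theorem and counterexample (Theorems 1 and 3).
- We show that a density property used in the proof in [C] does not follow from its stated assumptions, and cannot be dropped from the stronger forms (Proposition 4).

Earlier work, including the origin of the techniques we use, is discussed in Appendix A.

## 2 Methodology

We recall the setting of [C]. All functions are real-valued.

### 2.1 Koopman operator & generator

The state space $\mathcal X\subset\mathbb R^d$ is a closed neighbourhood $\{x:\operatorname{dist}(x,\widetilde{\mathcal X})\le r\}$ of a nonempty compact set, with $r>0$. It is thus a compact union of closed balls. We do not need the condition on the reach imposed in [C].

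Let $\mu$ be a probability measure on $\mathcal X$, and let $\mathcal F=L^2(\mathcal X,\mu)$ have norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The vector field $F$ has components $F_i\in\mathcal F$. Its measurable flow $\varphi_t:\mathcal X\to\mathcal X$ satisfies $\varphi_t(x)=x+\int_0^tF(\varphi_s(x))\,ds$. The Koopman operators and their generator are
$$\mathcal K^tg=g\circ\varphi_t,\qquad \mathcal Lg=\lim_{t\downarrow0}\frac{\mathcal K^tg-g}{t}.$$
The domain $\mathcal D$ consists of the $g$ for which this limit exists in $\mathcal F$. It carries the graph norm $\|g\|_{\mathcal D}^2=\|g\|^2+\|\mathcal Lg\|^2$. For the coordinates $e_i(x)=x_i$ we have $\mathcal K^te_i=(\varphi_t)_i$.

### 2.2 Random features: Sampled neurons

Two distinct points $p,q\in\mathcal X$ define the ReLU SWIM neuron
$$\phi_{p,q}(x)=\frac{\big((q-p)\cdot(x-p)\big)_+}{|q-p|^2}.$$
We write $\mathcal N$ for the linear span of all these neurons and call its elements *networks*. A *SWIM layer* is a finite list of neurons that are linearly independent in $\mathcal F$. Any finitely many networks lie in the span of one layer: collect their neurons and discard redundant ones.

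### 2.3 gEDMD

Let $\phi_1,\dots,\phi_N\in\mathcal D$ be linearly independent, with span $V$. Given data $z_1,\dots,z_M$, gEDMD defines an operator on $V$ by $\hat{\mathcal L}_{V,M}\phi_i=\sum_j(\hat C\hat G^+)_{ij}\phi_j$, where
$$\hat C_{ij}=\frac1M\sum_{m=1}^M\mathcal L\phi_i(z_m)\,\phi_j(z_m),\qquad \hat G_{ij}=\frac1M\sum_{m=1}^M\phi_i(z_m)\,\phi_j(z_m).$$
The Galerkin operator is $\mathcal L_V=P_V\mathcal L|_V$, where $P_V$ is the orthogonal projection of $\mathcal F$ onto $V$.

Suppose the data are i.i.d. from $\mu$. By the strong law of large numbers, $\hat C_{ij}\to\langle\mathcal L\phi_i,\phi_j\rangle$ and $\hat G_{ij}\to\langle\phi_i,\phi_j\rangle$. The limiting Gram matrix is invertible. Hence, almost surely as $M\to\infty$,
$$\hat{\mathcal L}_{V,M}\to\mathcal L_V,\qquad e^{t\hat{\mathcal L}_{V,M}}\to e^{t\mathcal L_V}\quad\text{uniformly for bounded }t.\tag{1}$$

We say that a claim holds *almost surely for large $M$* if, with probability one, it holds for all $M$ beyond some threshold $M_N$. As in the proofs of [C], the threshold depends on the sample. In general it must: if $F$ vanishes on a ball, then with positive probability all $M$ points fall there and $\hat{\mathcal L}_{V,M}=0$.

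## 3 Theoretical results

This section states the results and outlines the arguments. Theorems 1–3 are numbered as in [C]. Complete proofs are in Appendices B and C.

### 3.1 Convergence Results

We work throughout under the assumption of [C].

**Assumption 1.**

- The measure $\mu$ has a Lebesgue density $\rho$ with $0<\alpha\le\rho\le\beta<\infty$.
- The data are i.i.d. with law $\mu$.
- The operators $\mathcal K^t$ form a $C_0$-semigroup on $\mathcal F$.

**Theorem 1 (Vector field).** *For every $\epsilon>0$ there are a SWIM layer $\phi_1,\dots,\phi_N$, with span $V$, and outer weights $c^i_j$ such that, almost surely for large $M$,*
$$\Big\|F_i-\sum_jc^i_j\,\hat{\mathcal L}_{V,M}\phi_j\Big\|<\epsilon,\qquad i=1,\dots,d.$$

*Proof sketch.* The coordinates are themselves networks. For their weights the estimate tends to $P_VF_i$, so density of $\mathcal N$ in $\mathcal F$ is enough. ∎

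**Theorem 2 (Trajectories).** *Let $T>0$ and $\epsilon>0$.*

*(a) For each $t\in[0,T]$ there are a SWIM layer $\phi_1,\dots,\phi_N$, with span $V$, and outer weights $c^i_j$ such that, almost surely for large $M$,*
$$\Big\|(\varphi_t)_i-\sum_jc^i_j\,e^{t\hat{\mathcal L}_{V,M}}\phi_j\Big\|<\epsilon,\qquad i=1,\dots,d.\tag{2}$$

*For the next two parts, let the semigroup be quasi-contractive: $\|\mathcal K^t\|\le e^{\omega t}$ on $[0,T]$.*

*(b) Suppose that $F$ is Lipschitz or that $\mathcal N$ is dense in $\mathcal D$. Then one layer, one set of weights and one threshold give (2) for all $t\in[0,T]$. Moreover, $V$ can be taken to contain the affine functions, with $\sum_jc^i_j\phi_j=e_i$.*

*(c) Let $V_N\subset\mathcal D$ be any finite-dimensional spaces with $\operatorname{dist}_{\mathcal D}(f,V_N)\to0$ for every $f\in\mathcal D$. If $g\in\mathcal D$, $g_N\in V_N$ and $\|g_N-g\|\to0$, then almost surely*
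$$\lim_{N\to\infty}\ \lim_{M\to\infty}\ \sup_{0\le t\le T}\big\|\mathcal K^tg-e^{t\hat{\mathcal L}_{V_N,M}}g_N\big\|=0.$$

Part (a) is the statement of [C, Theorem 2], with quasi-contractivity removed. That statement allows the weights to depend on $t$, which makes it easy. The proof in [C] aims at more, namely weights that represent the initial observable, for any observable in $\mathcal D$ and any dictionaries dense in $\mathcal D$. Parts (b) and (c) give these stronger conclusions. The weights in (b) are the ones that least squares returns once $\hat G$ is invertible.

*Proof sketch.* For (a), approximate $(\varphi_t)_i$ by a network and apply $e^{-t\mathcal L_V}$. For (b) and (c), approximate snapshots of $\mathcal K^tg$ by elements of $V$ and interpolate linearly. This gives a curve $v$ in $V$ with small residual $\mathcal Lv-v'$. Its difference $y$ from the Galerkin solution satisfies
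$$\tfrac12\tfrac{d}{dt}\|y\|^2\le\omega\|y\|^2+\|\mathcal Lv-v'\|\,\|y\|,$$
and Grönwall's inequality finishes the proof. ∎

The next result shows what can happen without quasi-contractivity. We write $\Pi_N$ for the projection onto $V_N$ that is orthogonal in the graph norm.

**Theorem 3 (Loss of exponential boundedness).** *There are a Lipschitz system satisfying Assumption 1, with $\|\mathcal K^t\|\le Ce^{t/2}$, and $N$-dimensional spaces $V_N\subset\mathcal D$ with the following property. Almost surely there are thresholds $M_N$ such that, for all choices $M_N'\ge M_N$,*
$$\hat{\mathcal L}_{V_N,M_N'}\Pi_Ng\to\mathcal Lg\quad(g\in\mathcal D),\qquad\text{while}\qquad\big\|e^{t\hat{\mathcal L}_{V_N,M_N'}}\big\|\ge e^{Nt}\quad(t\ge0).$$
*In particular, no bound $We^{\omega t}$ holds for all $N$.*

*Proof sketch.* Adjoining a unit vector $\psi$ orthogonal to a dictionary adds $\langle\mathcal L\psi,\psi\rangle$ to the trace of the Galerkin operator. For the system of [C], this number can be made arbitrarily large. The identity $\det e^{tA}=e^{t\operatorname{tr}A}$ then forces growth, so no off-diagonal entry has to be estimated. ∎

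### 3.2 Limitation: Rough Vector Fields

In [C], density of $\mathcal N$ in $\mathcal D$ is derived by identifying $\mathcal D$ with the Sobolev space $W^{1,2}$. This identification fails in general, since $F=0$ gives $\mathcal D=\mathcal F$. Theorem 2(b) shows that the conclusion survives for Lipschitz fields. It does not survive for all fields allowed by Assumption 1.

**Proposition 4.** *On $[-1,1]$ with normalised Lebesgue measure, the field $F(x)=\operatorname{sgn}x-x$ has a Koopman $C_0$-semigroup with $\|\mathcal K^t\|\le e^{t/2}$. Every finite-dimensional space $V$ of Lipschitz functions that contains $1$ and $x$ satisfies*
$$\sup_{0\le t\le6}\|\mathcal K^tx-e^{t\mathcal L_V}x\|\ge\|x\|/4.$$

By (1), the hypothesis in Theorem 2(b) therefore cannot be deleted. This is why we state (a) and (b) separately. The proposition is not used in any other proof.

## 4 Conclusion

The trajectory guarantee for gEDMD follows from one energy inequality for a fixed dictionary, together with the law of large numbers. The approximation property required of sampled networks follows from Fourier series and linear interpolation. The instability example reduces to a trace.

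**Some questions are left aside.** Like [C], we give no rate in $N$ or $M$, and we assume exact derivative data. We also do not treat the separate results of [C] on Neural ODE gradients. The exponential lower bound there needs a further hypothesis: for $\dot z=\theta f(z)$ with $f$ the Lorenz field and $\theta=1$, the derivative $\partial_\theta z(T)=Tf(z(T))$ grows at most linearly.

## References

- S. Bögli, M. Marletta and C. Tretter (2019). The essential numerical range for unbounded linear operators. arXiv:1907.09599.
- E. L. Bolager, I. Burak, C. Datar, Q. Sun and F. Dietrich (2023). Sampling weights of deep neural networks. arXiv:2306.16830.
- [C] A. Čukarska, M. Gollwitzer, V. M. Li, V. Fediukov, Z. Monfared and F. Dietrich (2026). Data-driven random-feature approximation of Koopman generators of nonlinear continuous-time systems. arXiv:2610.39897.
- J. Douglas Jr. and T. Dupont (1970). Galerkin methods for parabolic equations. *SIAM J. Numer. Anal.* 7, 575–626.
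- T. Dupont (1973). Galerkin methods for first order hyperbolics: an example. *SIAM J. Numer. Anal.* 10, 890–899.
- K.-J. Engel and R. Nagel (2000). *One-Parameter Semigroups for Linear Evolution Equations*. Springer.
- L. C. Evans and R. F. Gariepy (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.
- K. Hornik, M. Stinchcombe and H. White (1990). Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks* 3, 551–560.
- K. Ito and F. Kappel (1998). The Trotter–Kato theorem and approximation of PDEs. *Math. Comp.* 67, 21–44.
- S. Klus, F. Nüske, S. Peitz, J.-H. Niemann, C. Clementi and C. Schütte (2020). Data-driven approximation of the Koopman generator: model reduction, system identification, and control. *Physica D* 406, 132416.
- B. O. Koopman (1931). Hamiltonian systems and transformation in Hilbert space. *Proc. Natl. Acad. Sci. USA* 17, 315–318.
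- L. Llamazares-Elias, S. Llamazares-Elias, J. Latz and S. Klus (2024). Data-driven approximation of Koopman operators and generators: convergence rates and error bounds. arXiv:2405.00539.
- A. Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 143–195.
- V. Thomée (2006). *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed. Springer.
- Y. Xu (2026). A second-order stochastic dynamic mode decomposition by Richardson extrapolation. arXiv:2611.00793.
- Y. Xu, K. Shao, I. Ishikawa, Y. Hashimoto, N. Logothetis and Z. Shen (2025). A data-driven framework for Koopman semigroup estimation in stochastic dynamical systems. arXiv:2501.13301.

## A Related Works

**Convergence of gEDMD.** The large-data limit (1) is due to Klus et al. (2020). Llamazares-Elias et al. (2024) treat generators on growing dictionaries. Apart from the adjustments described in Section 3, Theorems 1–3 are the results of [C], and we know of no other proof of them. Xu et al. (2025) prove a related semigroup convergence theorem for stochastic systems, also through Trotter–Kato. Xu (2026) obtains rates for reversible periodic diffusions with trigonometric dictionaries.

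**Energy estimates for Galerkin methods.** Comparing a Galerkin solution with a curve in the trial space is a classical finite element technique (Douglas and Dupont, 1970; Dupont, 1973; Thomée, 2006), and we claim no novelty for it. The curve is usually a projection of a sufficiently regular solution. Lemma 3 uses a polygon, which requires only $g\in\mathcal D$ and places only finitely many demands on the dictionary. Ito and Kappel (1998) develop the alternative route through Trotter–Kato.

**Approximation by sampled networks.** Bolager et al. (2023) prove universality by reducing sampled networks to ordinary ReLU networks. Lemma 1 is an exact version of this reduction for one hidden layer. Exactness removes the need for the perturbation estimates on weak gradients in [C, Lemma 2]. Lemma 2 uses the familiar reduction to one variable through Fourier expansions and ridge functions (Hornik et al., 1990; Pinkus, 1999).

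**Spurious eigenvalues.** The system and density in Theorem 3 come from [C], as does the idea of adding a function near the cusp to a polynomial dictionary. There, a bump is orthogonalised and the matrix entries are estimated in order to apply Gershgorin's theorem. Bögli et al. (2019) relate spurious eigenvalues to the numerical range on complements of finite-dimensional subspaces, which is the mechanism behind our choice of $\psi$. Since the eigenvalue need not be located, the trace suffices here.

## B Convergence of the vector field and the trajectories

### B.1 Standard Facts

Besides Parseval's identity, Grönwall's inequality and dominated convergence, we use three textbook facts.

- **(S1)** If $g\in\mathcal D$, then $\mathcal K^tg\in\mathcal D$ and $\frac{d}{dt}\mathcal K^tg=\mathcal L\mathcal K^tg=\mathcal K^t\mathcal Lg$ (Engel and Nagel, 2000, Lemma II.1.3).
- **(S2)** A Lipschitz function on $\mathcal X$ extends to one on $\mathbb R^d$. The extension is differentiable almost everywhere, and its gradient is its weak gradient (McShane and Rademacher; see Evans and Gariepy, 1992).
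- **(S3)** If $\|\mathcal K^t\|\le Ce^{t/2}$ for all $t\ge0$, then $1-\mathcal L:\mathcal D\to\mathcal F$ is an isomorphism (Engel and Nagel, 2000, Theorem II.1.10). This is needed only for Theorem 3.

### B.2 Validity of the Sampled Dictionary

**Lemma 1 (SWIM spans all ReLU neurons).** *The space $\mathcal N$ contains the restrictions to $\mathcal X$ of all affine functions and of all functions $(w\cdot x-b)_+$ with $|w|=1$, $b\in\mathbb R$.*

*Proof.* For an interior point $p$ and small $s>0$, we have $s(\phi_{p,p+sw}-\phi_{p,p-sw})=w\cdot(x-p)$. These functions span the affine functions. It therefore suffices to obtain either of the two functions $(\pm(w\cdot x-b))_+$, whose difference is affine.

Let $J=\{w\cdot x:x\in\mathcal X\}$, a compact set. If $b\in J$, the hyperplane $w\cdot x=b$ meets one of the balls that make up $\mathcal X$. It then meets that ball's diameter parallel to $w$, at a point $p$. For any other point $q$ of this diameter, $\phi_{p,q}$ is a positive multiple of one of the two functions.

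If $b$ lies in a bounded gap $(b_0,b_1)$ of $J$, then on $\mathcal X$ the function $(w\cdot x-b)_+$ is a convex combination of those for $b_0,b_1\in J$. For all remaining $b$, it is affine on $\mathcal X$. ∎

**Lemma 2 (Lipschitz observables).** *Every Lipschitz function $f$ on $\mathbb R^d$ restricts to an element of $\mathcal D$, with $\mathcal Lf=F\cdot\nabla f$. It is a limit of networks in $\mathcal F$, and also in $\mathcal D$ if $F$ is bounded. In particular, $\mathcal N$ is dense in $\mathcal F$.*

*Proof.* By strong continuity,
$$\frac{\varphi_t(x)-x}{t}=\frac1t\int_0^t\mathcal K^sF(x)\,ds\longrightarrow F(x)\quad\text{in }L^2(\mu).$$
Since $f$ is Lipschitz, replacing $\varphi_t(x)$ by $x+tF(x)$ changes $(f(\varphi_t(x))-f(x))/t$ by $o(1)$ in $\mathcal F$. The new quotient tends to $F\cdot\nabla f$ almost everywhere by (S2), and is dominated by $\operatorname{Lip}(f)|F|$. This proves the first claim.

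For the rest, it suffices to approximate $f$ and $\nabla f$ simultaneously in $L^2(\mu)$. Multiply $f$ by a smooth cutoff equal to $1$ near $\mathcal X$, so that its support lies inside a cube. By Parseval's identity and $\rho\le\beta$, its Fourier partial sums on this cube converge in $L^2(\mu)$, together with their gradients.

Each real Fourier term has the form $h(w\cdot x)$ with $h$ smooth and $|w|=1$. On a bounded interval, piecewise linear interpolants on finer and finer grids approximate $h$ and $h'$ uniformly, apart from the nodes. Such an interpolant is an affine function plus a combination of functions $(s-b)_+$. By Lemma 1, substituting $s=w\cdot x$ gives a network.

The last claim follows because Lipschitz functions are dense in $\mathcal F$. ∎

### B.3 Convergence Results

**Proof of Theorem 1.** By Lemmas 1 and 2, there is a layer whose span $V$ contains each $e_i$ and satisfies $\|F_i-P_VF_i\|<\epsilon$ for each $i$. Choose the weights so that $\sum_jc^i_j\phi_j=e_i$. By (1), $\hat{\mathcal L}_{V,M}e_i\to P_V\mathcal Le_i=P_VF_i$ almost surely. ∎

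The next lemma is the main step for trajectories. It involves neither data nor networks.

**Lemma 3 (Finitely many snapshots suffice).** *Assume $\|\mathcal K^t\|\le e^{\omega t}$ on $[0,T]$. Given $g\in\mathcal D$ and $\delta>0$, there are times $t_0,\dots,t_n\in[0,T]$ and $\eta>0$ with the following property. If $V\subset\mathcal D$ is finite-dimensional and $\operatorname{dist}_{\mathcal D}(\mathcal K^{t_k}g,V)<\eta$ for all $k$, then every $f\in V$ with $\|f-g\|\le\delta$ satisfies*
$$\sup_{0\le t\le T}\|\mathcal K^tg-e^{t\mathcal L_V}f\|\le4e^{(\omega+1)T}\delta.$$

*Proof.* We have $\omega\ge0$ because $\mathcal K^t1=1$. Differentiating $\|\mathcal K^ty\|^2\le e^{2\omega t}\|y\|^2$ at $t=0$, where equality holds, gives
$$\langle\mathcal Ly,y\rangle\le\omega\|y\|^2\qquad(y\in\mathcal D).\tag{3}$$

Put $u(t)=\mathcal K^tg$. By (S1), $u'=\mathcal Lu$ and $u:[0,T]\to\mathcal D$ is continuous. Choose $h=T/n\le1$ such that $\|u(t)-u(s)\|_{\mathcal D}\le\delta/2$ whenever $|t-s|\le h$. Set $t_k=kh$ and $\eta=\delta h/4$.

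Given $V$, pick $v_k\in V$ with $\|v_k-u(t_k)\|_{\mathcal D}<\eta$. Let $v:[0,T]\to V$ be the piecewise linear curve with $v(t_k)=v_k$. By convexity,
$$\|v(t)-u(t)\|_{\mathcal D}\le\eta+\delta/2\le\delta.$$
On each subinterval, $v'$ is within $2\eta/h=\delta/2$ of the mean of $u'$, and this mean is within $\delta/2$ of $u'(t)$. Away from the nodes, therefore,
$$\|\mathcal Lv-v'\|\le\|\mathcal L(v-u)\|+\|u'-v'\|\le2\delta.$$

Now let $y(t)=e^{t\mathcal L_V}f-v(t)$. Then $y'=P_V\mathcal L(y+v)-v'$. Since $y\in V$, the projection disappears on pairing with $y$, and (3) gives
$$\frac12\frac{d}{dt}\|y\|^2=\langle\mathcal Ly,y\rangle+\langle\mathcal Lv-v',y\rangle\le\omega\|y\|^2+2\delta\|y\|\le(\omega+1)\big(\|y\|^2+\delta^2\big).$$
As $\|y(0)\|\le2\delta$, Grönwall's inequality yields $\|y(t)\|^2+\delta^2\le5\delta^2e^{2(\omega+1)t}$. Adding $\|v(t)-u(t)\|\le\delta$ to the resulting bound on $\|y(t)\|$ proves the claim, since $1+\sqrt5<4$. ∎

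**Proof of Theorem 2.**

(a) By Lemma 2, choose networks $f_i$ with $\|(\varphi_t)_i-f_i\|<\epsilon$, and a layer whose span $V$ contains them. Define the weights by $\sum_jc^i_j\phi_j=e^{-t\mathcal L_V}f_i$. By (1), the sum in (2) tends to $f_i$ almost surely.

(b) Each $\mathcal K^te_i$ is a limit of networks in $\mathcal D$. This is immediate if $\mathcal N$ is dense in $\mathcal D$. If $F$ is Lipschitz, then $F$ is bounded and $\varphi_t$ is Lipschitz by Grönwall's inequality, so it follows from (S2) and Lemma 2.

Apply Lemma 3 to each $g=e_i$, with $4e^{(\omega+1)T}\delta<\epsilon$. Choose networks that approximate the finitely many snapshots to the required accuracy. By Lemma 1, there is a layer whose span $V$ contains these networks and the affine functions. Taking $f=e_i$ in Lemma 3 gives $\sup_{t\le T}\|\mathcal K^te_i-e^{t\mathcal L_V}e_i\|<\epsilon$. Now use (1).

(c) For each $\delta>0$, the space $V_N$ and the function $f=g_N$ meet the conditions of Lemma 3 for all large $N$. Thus $\sup_{t\le T}\|\mathcal K^tg-e^{t\mathcal L_{V_N}}g_N\|\to0$. Almost surely, (1) holds for all of the countably many $V_N$, and it identifies this supremum with the inner limit. ∎

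*Remark (Random pairs).* Part (c) also covers randomly drawn layers. If $(p_n,q_n)\to(p,q)$ with $p\ne q$, the neurons converge uniformly, and their gradients converge boundedly off a hyperplane. By the formula in Lemma 2, they converge in $\mathcal D$. So when $\mathcal N$ is dense in $\mathcal D$, any dense sequence of pairs gives spaces $V_N$ as in (c). Independent draws from a density of full support form such a sequence almost surely.

For Lipschitz $F$, the density of $\mathcal N$ in $\mathcal D$ is automatic. A subspace of $\mathcal D$ that is dense in $\mathcal F$ and invariant under the semigroup is dense in $\mathcal D$ (Engel and Nagel, 2000, Proposition II.1.7). Apply this to the Lipschitz functions and use Lemma 2.

**Proof of Theorem 3.** Take $\dot x=-x$ on $[-1,1]$, with $\rho$ proportional to $1+\sqrt{|x-1/2|}$. Then $\mathcal K^tf(x)=f(e^{-t}x)$, and substitution gives $\|\mathcal K^t\|\le\sqrt{\beta/\alpha}\,e^{t/2}$. Strong continuity holds on continuous functions, and hence on $\mathcal F$.

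*Growth.* For $\psi\in C_c^\infty(\frac12,1)$, integration by parts gives
$$\langle\mathcal L\psi,\psi\rangle=-\int x\psi'\psi\rho\,dx=\int a\,\psi^2\,d\mu,\qquad a=\frac12\Big(1+\frac{x\rho'}{\rho}\Big).$$
Here $a(x)\to+\infty$ as $x\downarrow\frac12$. Let $U_N=\operatorname{span}\{x^k:0\le k<N-1\}$, and choose an open interval $I\subset(\frac12,1)$ on which $a>N^2-\operatorname{tr}\mathcal L_{U_N}$.

The space $C_c^\infty(I)$ is infinite-dimensional, so it contains a unit vector $\psi\perp U_N$. For $V_N=U_N\oplus\mathbb R\psi$, computing in an orthonormal basis gives
$$\operatorname{tr}\mathcal L_{V_N}=\operatorname{tr}\mathcal L_{U_N}+\langle\mathcal L\psi,\psi\rangle>N^2.$$
By (1), almost surely there are $M_N$ such that, for $M_N'\ge M_N$, the operator $A_N=\hat{\mathcal L}_{V_N,M_N'}$ satisfies $\operatorname{tr}A_N>N^2$ and $\|A_N-\mathcal L_{V_N}\|\le1/N$. Therefore
$$\|e^{tA_N}\|^N\ge\det e^{tA_N}=e^{t\operatorname{tr}A_N}\ge e^{N^2t}.$$

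*Convergence.* Since $(1-\mathcal L)x^k=(1+k)x^k$, the isomorphism in (S3) maps the polynomials onto themselves. They are dense in $\mathcal F$, and hence also in $\mathcal D$. For $g\in\mathcal D$ it follows that
$$\|A_N\Pi_Ng-\mathcal Lg\|\le\frac{\|g\|_{\mathcal D}}N+\|\Pi_Ng-g\|_{\mathcal D}+\|P_{V_N}\mathcal Lg-\mathcal Lg\|\longrightarrow0.\qquad\blacksquare$$

## C Rough vector fields

**Proof of Proposition 4.** With $\operatorname{sgn}0=0$, the flow is $\varphi_t(x)=e^{-t}x+(1-e^{-t})\operatorname{sgn}x$. It is injective and has slope $e^{-t}$ away from $0$, so $\|\mathcal K^t\|\le e^{t/2}$. Strong continuity again follows from the case of continuous functions.

For Lipschitz $f$, integrating by parts on each half of the interval, for $f$ and for $f^2$, gives
$$\langle\mathcal Lf,1\rangle=\langle f,1\rangle-f(0),\qquad2\langle\mathcal Lf,f\rangle=\|f\|^2-f(0)^2.\tag{4}$$
The second identity implies $\|e^{t\mathcal L_V}\|\le e^{t/2}$. Hence $f=\int_0^\infty e^{-t}e^{t\mathcal L_V}x\,dt$ exists in $V$ and solves $f-\mathcal L_Vf=x$.

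Pair this equation with $1\in V$. By (4), we obtain $f(0)=0$. Pairing it with $f$ then gives $\|f\|^2=2\langle x,f\rangle$, which means $\|f-x\|=\|x\|$.

The corresponding integral for the true flow is $f_*=\int_0^\infty e^{-t}\varphi_t\,dt=(x+\operatorname{sgn}x)/2$, and $\|f_*-x\|=\|x\|/2$. Writing $E(t)=\|\mathcal K^tx-e^{t\mathcal L_V}x\|$, we find
$$\|x\|/2\le\|f-f_*\|\le\int_0^\infty e^{-t}E(t)\,dt.$$
Since $E(t)\le2e^{t/2}\|x\|$, the times $t>6$ contribute at most $4e^{-3}\|x\|<\|x\|/4$. The remaining integral is at most $\sup_{t\le6}E(t)$, which proves the claim. ∎
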